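\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\bm{W}}
\newcommand{\V}{\bm{V}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
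\newcommand{\bd}{\bm{d}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\zero}{\bm{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Majorization-minimization Bregman proximal gradient algorithms with blockwise step-sizes can miss all KKT points of regularized KL-NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majorization-minimization Bregman proximal gradient algorithm (MMBPG) and its extrapolated version (MMBPGe) were introduced by Takahashi, Tanaka, and Ikeda for nonnegative matrix factorization with the Kullback--Leibler divergence (KL-NMF).
For practical use, they give each factor its own adaptive step-size.
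We show that no guarantee of convergence to Karush--Kuhn--Tucker (KKT) points holds under this rule, even along a subsequence.
For KL-NMF with inner dimension four and a small squared Frobenius regularizer, we construct an open set of positive data matrices and initial points on which the iterates are bounded and none of their accumulation points is a KKT point.
The ratio of the two step-sizes can be kept arbitrarily close to one.
The first $k$ steps have total length of order $\log k$, which we prove to be the largest possible order for MMBPG with this regularizer and step-sizes uniformly inside the descent range.
The same failure occurs for MMBPGe with a single constant step-size and a slightly enlarged auxiliary function, which disproves the general convergence theorem for MMBPGe as stated.
The matrices are very large, and the results are asymptotic.
\end{abstract}

\section{Introduction}
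Nonnegative matrix factorization (NMF) approximates a matrix $\X\in\R_+^{m\times n}$ by a product of $\W\in\R_+^{m\times r}$ and $\bH\in\R_+^{r\times n}$.
For count data, the usual loss is the Kullback--Leibler (KL) divergence
\begin{align*}
f(\W,\bH):=\sum_{i,j}\Big(X_{ij}\log\frac{X_{ij}}{(\W\bH)_{ij}}-X_{ij}+(\W\bH)_{ij}\Big).
\end{align*}
We consider KL-NMF with squared Frobenius regularization,
\begin{align}
\min_{\W\geq0,\ \bH\geq0}\quad\Psi(\W,\bH):=f(\W,\bH)+\frac{\mu}{2}\big(\|\W\|_F^2+\|\bH\|_F^2\big),\qquad\mu>0.\label{prob}
\end{align}
The level sets of~\eqref{prob} are compact, and $\Psi$ is real-analytic near each of them.

Takahashi, Tanaka, and Ikeda~\cite{TTI} combined the auxiliary function of Lee and Seung~\cite{LS} with the Bregman proximal gradient algorithm~\cite{BBT,BSTV}.
Their algorithms, MMBPG and its extrapolated version MMBPGe, use the kernel $-\log x+x^2/2$ and have closed-form updates.
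Convergence to a stationary point is stated in~\cite[Theorems 3.4 and 3.7]{TTI} for general problems, and convergence to a Karush--Kuhn--Tucker (KKT) point of~\eqref{prob} is stated in~\cite[Corollary 4.4]{TTI}.
These statements use one step-size for both factors.
Since that choice is conservative, \cite[Section 4.3]{TTI} computes separate constants $L_{k,1}$ and $L_{k,2}$ for $\W$ and $\bH$ from the current auxiliary function, and the real-data experiment in~\cite{TTI} uses step-sizes of the form $c_i/L_{k,i}$.
The descent inequality survives this change when $c_i<1$, so it is natural to ask whether convergence survives too.

The difficulty lies on the boundary of the orthant, where the kernel is singular.
Chen, Li, and So~\cite{CLS} showed that Bregman methods can stay near a nonstationary boundary point for any prescribed finite number of iterations.
Chen and So~\cite{CS} and Chen, Fan, and So~\cite{CFS} proved that bounded iterates nevertheless converge to stationary points for subanalytic objectives and a class of separable kernels with closed domains.
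Their key inequality fails for logarithmic kernels~\cite[Example 2]{CFS}.
Rates for logarithmic kernels at boundary solutions appear in~\cite{AIMM,DMT}.
For kernels that change with the iterate, Adly et al.~\cite{ACCPS} and Mukkamala and Ochs~\cite{MO} proved convergence in the nonconvex case, assuming bounds on the kernels along the iterates or that all accumulation points are interior.
In the negative direction, Bolte and Pauwels~\cite{BP} and Li and Wei~\cite{LW} obtained nonconvergent mirror descent sequences from specially constructed kernels.
We know of no earlier example in which a Bregman proximal gradient method with a standard kernel and step-sizes bounded away from zero has bounded iterates and no KKT accumulation point on an analytic objective.

In this paper, we construct such an example within~\eqref{prob} (see Theorem~\ref{thm:main}).
It exists for all $c_1,c_2>0$, for MMBPG and for MMBPGe with any rational restart parameter in $(0,1)$.
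It persists under small perturbations of the data and of the initial point.
The iterates move back and forth forever along an arc of nonstationary boundary points, and the length of the first $k$ steps has order $\log k$.
This order is the largest possible for MMBPG on~\eqref{prob} when $c_1,c_2<1$ (see Theorem~\ref{thm:upper}).
The construction also applies to MMBPGe with one constant step-size, provided that a small Bregman term is added to the auxiliary function.
Hence~\cite[Theorem 3.7]{TTI} is false as stated, and analyticity of the objective does not repair it (see Corollary~\ref{cor:false}).

The proof reduces the iteration to a differential equation in logarithmic time.
Reduction to a manifold of equilibria is a classical idea; see, for example,~\cite{Kat}.
In our instance, the step-size rule acts as a delayed feedback and turns the reduced equation into a self-excited oscillator of Li\'enard type~\cite{Lie}.
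The instance has $r=4$, a small $\mu$, and very large $m$ and $n$, and it does not describe typical performance.
It does not contradict~\cite[Corollary 4.4]{TTI}, which uses one step-size and the unmodified auxiliary function.

Section~\ref{sec:prelim} recalls the algorithms.
Section~\ref{sec:reduce} derives the reduced equation, and Section~\ref{sec:example} constructs the example.
Section~\ref{sec:upper} proves the upper bound on the length, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
Bold letters denote vectors and matrices, and $\odot$ is the entrywise product.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the semidefinite order.
The relation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{KKT Points of KL-NMF}
Put $\V:=\bH^\T$, stack $\W$ and $\V$ into $\Z\in\R^{(m+n)\times r}$, and let $C:=\R_{++}^{(m+n)\times r}$.
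We index the entries of $\Z$ by $e$.
For the entry $e=(i,l)$ of $\W$, define
\begin{align*}
S_e(\Z):=\sum_jV_{jl},\qquad T_e(\Z):=\sum_j\frac{X_{ij}V_{jl}}{(\W\V^\T)_{ij}},
\end{align*}
and define $S_e$ and $T_e$ symmetrically for the entries of $\V$.
Then $\partial_e\Psi=S_e-T_e+\mu Z_e$.
A point $\Z\geq0$ is a \emph{KKT point} if $\nabla\Psi(\Z)\geq0$ and $\Z\odot\nabla\Psi(\Z)=\zero$.
For every orthogonal matrix $\bm{O}\in\R^{r\times r}$, we have
\begin{align}
\Psi(\Z\bm{O})=\Psi(\Z),\qquad\nabla\Psi(\Z\bm{O})=\nabla\Psi(\Z)\bm{O}.\label{eq:inv}
\end{align}

\subsection{MMBPG and MMBPGe}
Let $\varphi(x):=-\log x+x^2/2$, and let $\phi$ be the sum of $\varphi$ over the entries of a matrix.
Its Bregman distance is $D_\phi(\Z,\Y):=\phi(\Z)-\phi(\Y)-\langle\nabla\phi(\Y),\Z-\Y\rangle$.
The auxiliary function of~\cite{LS,TTI} at $\Z^k\in C$ is
\begin{align*}
\hat f_k(\Z):=\sum_{i,j}(\W\V^\T)_{ij}-\sum_eZ_e^kT_e(\Z^k)\log Z_e+\mathrm{const}.
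\end{align*}
It satisfies $\hat f_k\geq f$, with equality at $\Z^k$.
The smallest constants allowed in~\cite[Section 4.3]{TTI} are $L_{k,i}=L_i(\Z^k)$, where
\begin{align*}
L_1(\Z):=\max\Big\{m,n,\max_{e\text{ in }\W}Z_eT_e(\Z)\Big\},\qquad
L_2(\Z):=\max\Big\{m,n,\max_{e\text{ in }\V}Z_eT_e(\Z)\Big\}.
\end{align*}
Both are at most $\bar L$, the maximum of $m$, $n$, and the row and column sums of $\X$.
The functions $\bar L\phi\pm\hat f_k$ and $L_{k,1}\phi(\W)+L_{k,2}\phi(\V)-\hat f_k$ are convex on $C$~\cite[Section 4.3]{TTI}.

Each iteration takes a Bregman proximal gradient step on the auxiliary function from a point $\Y^k$.
MMBPG uses $\Y^k=\Z^k$.
To describe MMBPGe, let
\begin{align*}
\vartheta_0:=1,\qquad\vartheta_j:=\frac{1+\sqrt{1+4\vartheta_{j-1}^2}}{2},\qquad b_0:=0,\qquad b_j:=\frac{\vartheta_{j-1}-1}{\vartheta_j}.
\end{align*}
If the last restart occurred $j\geq1$ iterations ago, MMBPGe sets $\Y^k=\Z^k+b_j(\Z^k-\Z^{k-1})$.
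If $\Y^k\notin C$ or $D_\phi(\Z^k,\Y^k)>\rho D_\phi(\Z^{k-1},\Z^k)$, it restarts and uses $\Y^k=\Z^k$ instead.
Iteration $0$ counts as a restart.

We treat two settings together.
\begin{description}
\item[Setting I (blockwise step-sizes).]
The algorithm is MMBPG, or MMBPGe with a rational $\rho\in(0,1)$.
The step-sizes for $\W$ and $\V$ are $\lambda_i=c_i/L_i(\Z^k)$, $i=1,2$, with fixed $c_1,c_2>0$.
The auxiliary function is $\hat f_k$, and we put $\nu_1=\nu_2=0$.
\item[Setting II (one constant step-size).]
The algorithm is MMBPGe with a rational $\rho\in[1/10,1)$.
The step-size is $\lambda_1=\lambda_2=\lambda:=c/\bar L$, with fixed $c\in(0,1)$.
The auxiliary function is
\begin{align}
\tilde f_k(\Z):=\hat f_k(\Z)+\frac{\nu_1(\Z^k)}{\lambda}D_\phi(\W,\W^k),\label{eq:aux}
\end{align}
where $\nu_1:C\to[0,1]$ will be chosen later, and we put $\nu_2=0$.
\end{description}
Setting I includes the values $c_1=10/3$, $c_2=10$, and $\rho=0.999$, which~\cite[Section 5.2]{TTI} uses with $\ell_1$ regularization.
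Write $\lambda_e$ and $\nu_e$ for the values attached to the factor that contains $e$.
In both settings, $Z_e^{k+1}$ is the unique positive solution of
\begin{align}
\varphi'(Z_e^{k+1})+\mu\lambda_eZ_e^{k+1}
=\varphi'(Y_e^k)-\lambda_e\Big(S_e(\Y^k)-\frac{Z_e^k}{Y_e^k}T_e(\Z^k)\Big)-\nu_e\big(\varphi'(Y_e^k)-\varphi'(Z_e^k)\big),\label{eq:update}
\end{align}
where $\lambda_e$ and $\nu_e$ are evaluated at $\Z^k$.

\subsection{Restart Cycles}
A \emph{cycle} is one iteration of MMBPG, or the iterations of MMBPGe from one restart to the next.
Put $J:=1$ for MMBPG.
For MMBPGe, put $J:=\min\{j:b_j^2>\rho\}$, which is finite because $b_j\to1$.
The identity $\vartheta_j(\vartheta_j-1)=\vartheta_{j-1}^2$ shows by induction that $\vartheta_j$ is a unit in the ring of algebraic integers.
Thus $b_j^2$ is an algebraic integer, and so $b_j^2\neq\rho$ for all $j$.
This is our only use of the rationality of $\rho$.

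Define the polynomials
\begin{align*}
\kappa_0(\nu):=0,\qquad\kappa_{j+1}(\nu):=1+(1-\nu)b_j\kappa_j(\nu),\qquad\kappa(\nu):=\sum_{j=1}^J\kappa_j(\nu).
\end{align*}
We call $\bar\lambda_i:=\kappa(\nu_i)\lambda_i$ the \emph{effective step-sizes}.
In Setting II, we have $0<b_2^2<1/10$, so that $J\geq3$ and $\kappa'(0)<0$.

\section{Dynamics of MMBPG(e) near the Boundary}\label{sec:reduce}
In this section, the instance is fixed.
The constants in $O(\cdot)$ may depend on it, and they are uniform when the parameter $\theta$ below ranges over a compact interval.

\subsection{Regular Arcs}
Partition the entries into sets $\cF$ and $\cI$, and write $\Z=(\y,\x)$ accordingly.
Let $\Z(\theta)=(\y(\theta),\zero)$ be a smooth injective curve on an open interval $\Theta$, along which $\y>0$, $\W\V^\T>0$, and $\bxi:=\y'\neq\zero$.
At $\Z(\theta)$, we define the \emph{multipliers} $a_e(\theta):=\partial_e\Psi$ for $e\in\cI$, and the $\cF\times\cF$ matrices
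\begin{align*}
\bB:=\nabla_{\y\y}^2\Psi,\quad
\bG:=\diag\Big(\frac{\varphi''(y_e)}{\lambda_e}+\mu\Big),\quad
\hat\bB:=(\partial_{e'}S_e)_{e,e'}+\diag\Big(\frac{T_e}{y_e}+\mu+\frac{\nu_e\varphi''(y_e)}{\lambda_e}\Big).
\end{align*}
At a point of $C$, the matrix $\hat\bB-\bB$ is the Hessian in $\y$ of the auxiliary function minus $f$, taken at a minimizer of that difference.
By continuity, $\bB\preceq\hat\bB$ on the curve.
We also define $\bR_0:=\zero$ and
\begin{align}
\bR_{j+1}:=b_j(\bI-\bG^{-1}\hat\bB)\bR_j+\bG^{-1}\Big(\bI-\bB\sum_{i\leq j}\bR_i\Big),\qquad\bR:=\sum_{j=1}^J\bR_j.\label{eq:R}
\end{align}

\begin{definition}[Regular arc]\label{def:arc}
The curve is a \emph{regular arc} if the following conditions hold on $\Theta$.
\begin{enumerate}
\item $\nabla_{\y}\Psi=\zero$, and $\bB$ is positive semidefinite with kernel $\R\bxi$.
\item The functions $\lambda_i$ and $\nu_i$ are smooth near the curve, and some multiplier is positive throughout $\Theta$.
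\item $\bR+\bR^\T-\bR^\T\bB\bR$ is positive definite.
\end{enumerate}
\end{definition}
The other multipliers may be negative.
A point of the arc is a KKT point exactly when none of them is.
Conditions (i) and (iii) imply that $\bR$ is invertible and that $\bxi^\T\bR^{-1}\bxi>0$.

\begin{lemma}[One cycle]\label{lem:cycle}
Suppose that a cycle starts at $\Z^k=(\y(\theta)+\bd,\x)\in C$ near a regular arc, and that $\eta:=\|\bd\|+\|\x\|$ is sufficiently small.
Put $\bg:=\nabla_{\y}\Psi(\Z^k)$.
Then the cycle has exactly $J$ iterations, and it ends at a point $(\y^+,\x^+)$ with
\begin{align}
\y^+=\y^k-\bR\bg+O(\eta^2),\qquad\frac{1}{x_e^+}=\frac{1}{x_e}+\bar\lambda_ea_e+O(\eta),\label{eq:cycle}
\end{align}
where the coefficients are evaluated at $\Z(\theta)$.
Each step of the cycle has length $O(\eta)$.
\end{lemma}
\begin{proof}
Note that $\bg=O(\eta)$.
We prove by induction that, for $1\leq j\leq J$,
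\begin{align}
\y^{k+j}-\y^{k+j-1}=-\bR_j\bg+O(\eta^2),\qquad
\frac{1}{x_e^{k+j}}-\frac{1}{x_e^{k+j-1}}=\kappa_j(\nu_e)\lambda_ea_e+O(\eta).\label{eq:ind}
\end{align}
Suppose that~\eqref{eq:ind} holds up to $j\geq1$.
Each entry has then changed by a factor $1+O(\eta)$ in each step, and $\x$ has changed by $O(\eta^2)$.
Hence the tentative point $\Y^{k+j}$ of MMBPGe belongs to $C$.
Since $\varphi''$ also changes only by factors $1+O(\eta)$, we have
\begin{align*}
D_\phi(\Z^{k+j},\Y^{k+j})=b_j^2(1+O(\eta))D_\phi(\Z^{k+j-1},\Z^{k+j}).
\end{align*}
The last distance is positive, because an entry with a positive multiplier has moved.
As $b_j^2\neq\rho$, a restart occurs if and only if $j=J$.

Now let $0\leq j<J$ and $\Y:=\Y^{k+j}$.
For $j=0$, all terms containing $b_j$ below are absent.
For $e\in\cI$, we have
\begin{align*}
\frac{1}{Y_e}-\frac{1}{x_e^{k+j}}=b_j\Big(\frac{1}{x_e^{k+j}}-\frac{1}{x_e^{k+j-1}}\Big)\frac{x_e^{k+j-1}}{Y_e}=b_j\kappa_j(\nu_e)\lambda_ea_e+O(\eta).
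\end{align*}
The right-hand side of~\eqref{eq:update} is therefore $-1/x_e^{k+j}-\kappa_{j+1}(\nu_e)\lambda_ea_e+O(\eta)$.
This gives first $x_e^{k+j+1}=O(\eta)$, and then the second part of~\eqref{eq:ind} for $j+1$.

For $e\in\cF$, subtract $\varphi'(Y_e)+\mu\lambda_eY_e$ from~\eqref{eq:update} and divide by $\lambda_e$.
The right-hand side becomes $O(\eta)$, so $y_e^{k+j+1}-Y_e=O(\eta)$ because $\varphi''\geq1$.
Taylor expansion of both sides yields
\begin{align*}
\bG(\y^{k+j+1}-\Y_{\cF})=-\bg-\bB(\y^{k+j}-\y^k)-b_j\hat\bB(\y^{k+j}-\y^{k+j-1})+O(\eta^2).
\end{align*}
By~\eqref{eq:R}, this is the first part of~\eqref{eq:ind} for $j+1$.
Summing~\eqref{eq:ind} proves~\eqref{eq:cycle}.
\end{proof}

\subsection{The Reduced Equation}
On a regular arc, define
\begin{align*}
M(\theta):=\bar\lambda_1\bxi^\T\bR^{-1}\bxi,\qquad\chi(\theta):=\bar\lambda_2/\bar\lambda_1.
\end{align*}
Put $\chi_e:=1$ for entries of $\W$ and $\chi_e:=\chi$ for entries of $\V$.
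The \emph{reduced equation} for $\bz=(\theta,(p_e)_{e\in\cI})\in\Theta\times\R_{++}^{\cI}$ is
\begin{align}
M(\theta)\dot\theta=-\sum_{e\in\cI}\frac{a_e'(\theta)}{p_e},\qquad\dot p_e=\chi_e(\theta)a_e(\theta)-p_e.\label{eq:ode}
\end{align}
We abbreviate it as $\dot\bz=\bm{F}(\bz)$.
A dot over a function of $\bz$ denotes its derivative along $\bm{F}$.

\begin{definition}[Trap]
A \emph{trap} is a compact set with nonempty interior of the form $\cK=\{\bz\in\cU:\Lambda_i(\bz)\leq0\text{ for all }i\}$.
Here $\cU\subset\Theta\times\R_{++}^{\cI}$ is open, the $\Lambda_i$ are finitely many $\mathcal{C}^1$ functions on $\cU$, and $\dot\Lambda_i<0$ at every point of $\cK$ where $\Lambda_i=0$.
\end{definition}

\begin{proposition}\label{prop:trap}
Suppose that a regular arc has a trap $\cK$.
For every sufficiently large $t_0$, there is a nonempty open set of initial points with the following property.
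The start $(\y,\x)$ of each cycle can be assigned a state $\bz\in\cK$ and a time $t\geq t_0$, where $\theta$ is a smooth function of $\y$, such that
\begin{align}
\y=\y(\theta)+O(1/t),\qquad x_e=\frac{1}{tp_e}.\label{eq:near}
\end{align}
The values at the start of the next cycle satisfy
\begin{align}
t^+=t+\bar\lambda_1(\theta),\qquad\bz^+=\bz+h\bm{F}(\bz)+O(t^{-2}),\qquad h:=\bar\lambda_1(\theta)/t.\label{eq:euler}
\end{align}
Suppose also that a regular arc exists for all nearby data, and that it depends continuously on $\X$ together with $\lambda_i$, $\nu_i$, and the derivatives of all three.
Then the same conclusion holds on a nonempty open set of pairs $(\X,\Z^0)$.
\end{proposition}
\begin{proof}
We work over a compact subinterval of $\Theta$ whose interior contains the projection of $\cK$.
Since $\bxi^\T\bR^{-1}\bxi>0$, the tubular neighborhood theorem gives smooth coordinates
\begin{align*}
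\y=\y(\theta)+\bd,\qquad\bxi(\theta)^\T\bR(\theta)^{-1}\bd=0.
\end{align*}
On the arc, the differential of the coordinate $\theta$ is $\bxi^\T\bR^{-1}/(\bxi^\T\bR^{-1}\bxi)$.
In Lemma~\ref{lem:cycle}, we have $\bg=\bB\bd+\sum_ex_e\nabla_{\y}\partial_e\Psi+O(\eta^2)$.
Using $\bxi^\T\bB=\zero$ and $\bxi^\T\nabla_{\y}\partial_e\Psi=a_e'$, we obtain
\begin{align}
\theta^+=\theta-\frac{\sum_ea_e'(\theta)x_e}{\bxi^\T\bR^{-1}\bxi}+O(\eta^2),\qquad
\bd^+=(\bI-\bR\bB)\bd+O(\|\x\|+\eta^2).\label{eq:split}
\end{align}
The seminorm $\|\bd\|_\theta:=(\bd^\T\bB(\theta)\bd)^{1/2}$ is uniformly equivalent to $\|\bd\|$ on the hyperplane $\bxi^\T\bR^{-1}\bd=0$.
In particular, $\|\bd^+\|_{\theta^+}\leq(1+O(\eta))\|\bd^+\|_\theta$.
Moreover,
\begin{align*}
\|(\bI-\bR\bB)\bd\|_\theta^2=\|\bd\|_\theta^2-(\bB\bd)^\T(\bR+\bR^\T-\bR^\T\bB\bR)\bB\bd.
\end{align*}
By Definition~\ref{def:arc}(iii), there is $\beta<1$ such that
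\begin{align}
\|\bd^+\|_{\theta^+}\leq\beta\|\bd\|_\theta+O(\|\x\|+\eta^2).\label{eq:contract}
\end{align}

Start with $t=t_0$, update $t$ by~\eqref{eq:euler}, and put $p_e:=1/(tx_e)$.
We claim that the conditions
\begin{align}
\bz\in\cK,\qquad\|\bd\|_\theta\leq C_0/t\label{eq:invariant}
\end{align}
pass from one cycle to the next if $C_0$ and then $t_0$ are large enough.
They imply $\eta=O(1/t)$.
The right-hand side of~\eqref{eq:contract} is at most $(\beta C_0+C_1)/t+O(t^{-2})$, where $C_1$ does not depend on $C_0$.
This is at most $C_0/t^+$ when $C_0>C_1/(1-\beta)$ and $t_0$ is large.
Substituting $x_e=1/(tp_e)$ into~\eqref{eq:cycle} and~\eqref{eq:split} gives~\eqref{eq:euler}.

By compactness, there is $\varsigma>0$ such that $\dot\Lambda_i\leq-\varsigma$ on $\cK\cap\{\Lambda_i\geq-\varsigma\}$ for all $i$.
For large $t_0$, we have $\bz^+\in\cU$ and $\Lambda_i(\bz^+)=\Lambda_i(\bz)+h(\dot\Lambda_i(\bz)+o(1))$, uniformly on $\cK$.
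This value is nonpositive both when $\Lambda_i(\bz)\geq-\varsigma$ and when $\Lambda_i(\bz)<-\varsigma$.
The claim follows.

The initial points with $\bz$ in the interior of $\cK$ and $\|\bd\|_\theta<C_0/t_0$ form the required open set.
Under the last hypothesis, the coordinates and $\bm{F}$ vary continuously with $\X$, and all bounds above are locally uniform in $\X$.
The same $\cK$, $C_0$, and $t_0$ therefore work for nearby data.
\end{proof}

\begin{remark}
If $\chi$ is constant, the function $\sum_e(a_e/p_e+\chi_e^{-1}\log p_e)$ has derivative $-M\dot\theta^2-\sum_e\dot p_e^2/(\chi_ep_e^2)$ along~\eqref{eq:ode}.
Every trap then contains an equilibrium, at which all multipliers $a_e=p_e/\chi_e$ are positive.
A trap without KKT points thus requires a varying ratio $\chi$.
\end{remark}

\section{A Counterexample for KL-NMF}\label{sec:example}
\begin{theorem}\label{thm:main}
Fix the parameters of Setting I or Setting II, and let $\eta_0\in(0,1)$ and $r=4$.
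There exist $m$, $n$, $\mu>0$, and, in Setting II, a continuous function $\nu_1$ of $(\X,\Z)$ with values in $[0,\eta_0]$, such that the following statements hold on a nonempty open set of pairs $(\X,\Z^0)\in\R_{++}^{m\times n}\times C$.
\begin{enumerate}
\item The sequence $\{\Z^k\}_k$ is bounded, and $\Psi(\Z^k)$ converges.
Both $\|\Z^{k+1}-\Z^k\|$ and $\|\Z^k\odot\nabla\Psi(\Z^k)\|$ are $O(1/k)$.
\item No accumulation point is a KKT point of~\eqref{prob}, and $\sup_k\min_e\partial_e\Psi(\Z^k)<0$.
\item The accumulation points form an arc of positive length, and $\sum_{j<k}\|\Z^{j+1}-\Z^j\|\asymp\log k$.
\item $1\leq L_1(\Z^k)/L_2(\Z^k)\leq1+\eta_0$ for all $k$.
\end{enumerate}
\end{theorem}

The arc will be an orbit of the rotation of the first two columns of $\Z$.
A large number of zero entries, called drivers, make $\theta$ oscillate.
Two further zero entries, called probes, have multipliers that are never both nonnegative.
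The probes lie in different factors, so~\eqref{eq:ode} averages their multipliers with different weights, and both averages can stay positive.

\subsection{Construction of the Instance}
We first fix some constants.
Let $\chi_*:=c_2/c_1$ in Setting I and $\chi_*:=1$ in Setting II, and let $A:=8(1+\chi_*)$.
For $|u|<1$ and $s\in\R$, put
\begin{align*}
v_*(u):=\frac{2u}{1-u^2},\qquad U_*(u):=\int_0^utv_*'(t)\,dt,\qquad\cE_*(u,s):=U_*(u)+\frac{s^2}{2}.
\end{align*}
Then $v_*'=(1-u)^{-2}+(1+u)^{-2}$ and $U_*\leq uv_*$.
The function $U_*$ is even and increases to $\infty$ as $|u|\to1$.
Let $\cE_0:=U_*(1/3)\leq1/4$ and $\cE_1:=2A+2$.
The annulus $\cA:=\{\cE_0/2\leq\cE_*\leq2\cE_1\}$ is a compact subset of $(-1,1)\times\R$ that omits the origin.
Choose $c_0>0$ with $c_0uv_*\leq u^2/2$ on $\cA$.
Then there are $\tau\in(0,1)$ and $\bar q$ such that
\begin{align}
4\tau\leq u^2+c_0(s^2-uv_*)\leq\bar q\qquad\text{on }\cA.\label{eq:tau}
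\end{align}

The instance depends on a large integer $N$.
Until Section~\ref{subsec:proof}, $O(\cdot)$ refers to $N\to\infty$, with constants that depend only on the parameters of the setting.
Put
\begin{gather*}
\eps:=N^{-5},\qquad\delta:=N^{-1},\qquad z:=4N^{30},\qquad m:=z+N^{18}+9,\qquad n:=z+2N^{20}+8,\\
\gamma:=\frac{N^5}{N-1},\qquad\sigma:=\sqrt{(1+1/N)\,nN^{-10}},\qquad\chi_0:=\chi_*\frac{N+1}{N-1},\qquad\theta_1:=\frac{\tau\eps}{N},\qquad\theta_2:=2\theta_1.
\end{gather*}
Thus $\gamma\asymp N^4$ and $\sigma\asymp N^{10}$.
Let
\begin{align*}
\bm{r}_1:=(\sigma\cos\eps,\ \sigma\sin\eps,\ \delta,\ \delta),\qquad\bm{r}_2:=(\sigma\gamma\sin\eps,\ \sigma\gamma\cos\eps,\ \delta,\ \delta).
\end{align*}
Table~\ref{tab} lists the rows of $\W_*,\bP\in\R^{m\times4}$ and $\V_*,\bQ\in\R^{n\times4}$.
The rows of $\bP$ correspond to those of $\W_*$, and the rows of $\bQ$ to those of $\V_*$.

\begin{table}[ht]
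\centering
\caption{The rows of the instance. The vector $\bm{\alpha}$ runs through $(1,1)$, $(1,2)$, and $(2,1)$.}\label{tab}
\begin{tabular}{clll}
\toprule
type & $\W_*$ & $\V_*$ & $\bP$ and $\bQ$\\
\midrule
1 & $\bm{r}_1$, once & $N^{-10}\bm{r}_1$, $N^{20}$ times & $\zero$\\
2 & $N^{-9}\bm{r}_2$, $N^{18}$ times & $N^{-10}\bm{r}_2$, $N^{20}$ times & $\zero$\\
3 & $(\bm{\alpha},0,\delta)$ & $(\bm{\alpha},0,\delta)$ & $(0,0,\delta,0)$\\
3 & $(\bm{\alpha},\delta,0)$ & $(\bm{\alpha},\delta,0)$ & $(0,0,0,\delta)$\\
4 & $(0,0,\delta,\delta)$, $z+2$ times & $(0,0,\delta,\delta)$, $z+2$ times & $(\bm{a},0,0)$\\
\bottomrule
\end{tabular}
\end{table}

To specify the vectors $\bm{a}\in\R^2$, define $\psi_1,\psi_2\in(0,\pi/2)$ by
\begin{align}
\tan\psi_1-\cot\psi_1=1,\qquad\tan\psi_2-\cot\psi_2=-\chi_0.\label{eq:psi}
\end{align}
The rows of type 4 are as follows.
\begin{itemize}
\item The first $z$ rows have $\bm{a}=z^{-1}(\cos\psi_1,\sin\psi_1)$ in $\bP$ and $\bm{a}=z^{-1}(\cos\psi_2,\sin\psi_2)$ in $\bQ$.
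The first two entries of these rows are the \emph{drivers}.
\item The next row has $\bm{a}=(\cos\theta_1,\sin\theta_1)$ in $\bP$ and $\bm{a}=(-\sin\theta_2,\cos\theta_2)$ in $\bQ$.
Its second entry in $\W$ is the \emph{probe} $e_1$, and its first entry in $\V$ is the \emph{probe} $e_2$.
\item The last row makes the vectors $\bm{a}$ sum to $(4,4)$ in each of $\bP$ and $\bQ$.
The entries of its vector $\bm{a}$ lie in $[2,5]$.
\end{itemize}

The matrices $\W_*$ and $\V_*$ have rank four, and $\bar\X:=\W_*\V_*^\T$ is positive.
From the table,
\begin{align}
\W_*^\T\W_*=\V_*^\T\V_*=:\bm{\Sigma},\qquad
\W_*^\T\bP=\bQ^\T\V_*=\begin{pmatrix}0&0&4\delta&4\delta\\0&0&4\delta&4\delta\\4\delta&4\delta&0&3\delta^2\\4\delta&4\delta&3\delta^2&0\end{pmatrix}.\label{eq:gram}
\end{align}
With $\dagger$ denoting the pseudoinverse, define
\begin{align*}
\bE:=(\bP-\W_*)\V_*^\dagger+(\W_*^\dagger)^\T(\bQ-\V_*)^\T(\bI-\V_*\V_*^\dagger),\qquad\X:=\bar\X-\mu\,\bar\X\odot\bE.
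\end{align*}
Since $\W_*^\T(\bP-\W_*)=(\bQ-\V_*)^\T\V_*$ by~\eqref{eq:gram}, we have
\begin{align}
\bE\V_*=\bP-\W_*,\qquad\bE^\T\W_*=\bQ-\V_*.\label{eq:E}
\end{align}

Let $\Z_*$ stack $\W_*$ and $\V_*$, and let $\cI$ be the set of its zero entries.
Let $\bm{O}_\theta$ be the rotation that maps a row $(z_1,z_2,z_3,z_4)$ to $(z_1\cos\theta+z_2\sin\theta,\ z_2\cos\theta-z_1\sin\theta,\ z_3,\ z_4)$.
Our curve is
\begin{align*}
\Z(\theta):=\Z_*\bm{O}_\theta,\qquad\theta\in\Theta:=(-\eps,\eps),\qquad u:=\theta/\eps.
\end{align*}
The first two entries of a row of type 1 are proportional to $(\cos(\eps-\theta),\sin(\eps-\theta))$, and those of type 2 to $(\sin(\eps+\theta),\cos(\eps+\theta))$.
The entries of $\Z(\theta)$ are thus zero on $\cI$ and positive elsewhere.

\begin{lemma}\label{lem:hess}
For each large $N$ and all sufficiently small $\mu\in(0,1]$, the matrix $\X$ is positive and Definition~\ref{def:arc}(i) holds.
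The multipliers are the corresponding entries of $\mu\bP\bm{O}_\theta$ and $\mu\bQ\bm{O}_\theta$.
In particular,
\begin{align}
a_{e_1}(\theta)=\mu\sin(\theta_1-\theta),\qquad a_{e_2}(\theta)=\mu\sin(\theta-\theta_2).\label{eq:probes}
\end{align}
\end{lemma}
\begin{proof}
For small $\mu$, we have $\X\geq\bar\X/2>0$.
By~\eqref{eq:E}, $\nabla_{\W}\Psi(\Z_*)=\mu\bE\V_*+\mu\W_*=\mu\bP$, and likewise $\nabla_{\V}\Psi(\Z_*)=\mu\bQ$.
Then~\eqref{eq:inv} gives the multipliers and shows that $\nabla_{\y}\Psi=\zero$ along the curve.
Hence $\bB\bxi=\zero$.
By~\eqref{eq:inv}, it remains to show that $\bB$ is positive definite on $\bxi^\perp$ at $\theta=0$.

For a direction $(\bm{\Delta}_1,\bm{\Delta}_2)$ in $(\W,\V)$ that vanishes on $\cI$, the quadratic form of $\bB$ is
\begin{align}
\sum_{i,j}\frac{X_{ij}}{\bar X_{ij}^2}\big(\bm{\Delta}_1\V_*^\T+\W_*\bm{\Delta}_2^\T\big)_{ij}^2
+\mu\Big(\|\bm{\Delta}_1\|^2+\|\bm{\Delta}_2\|^2+2\langle\bE,\bm{\Delta}_1\bm{\Delta}_2^\T\rangle\Big).\label{eq:form}
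\end{align}
This is at least $\mathcal{Q}_0+\mu\mathcal{Q}_1$, where $\mathcal{Q}_0$ is the first sum with $\bar\X/2$ in place of $\X$, and $\mathcal{Q}_1$ is the expression in the last parentheses.
Neither form depends on $\mu$.

If $\mathcal{Q}_0=0$, then $\bm{\Delta}_1=\W_*\bK$ and $\bm{\Delta}_2=-\V_*\bK^\T$ for some $\bK\in\R^{4\times4}$, because both factors have full column rank.
The three vectors $(\bm{\alpha},\delta)$ are linearly independent.
The zeros in the rows of type 3 therefore force the off-diagonal entries in the last two columns and the last two rows of $\bK$ to vanish.
So $\bK$ is block diagonal with blocks of sizes $2,1,1$, and~\eqref{eq:gram} gives $\langle\W_*^\T\bP,\bK^2\rangle=0$.
Using $\W_*^\T\bE\V_*=\W_*^\T\bP-\bm{\Sigma}$, we find
\begin{align*}
\mathcal{Q}_1=\langle\bm{\Sigma},\bK\bK^\T+\bK^\T\bK+2\bK^2\rangle=\|\W_*(\bK+\bK^\T)\|^2.
\end{align*}
This vanishes only if $\bK$ is skew-symmetric, that is, only if the direction is a multiple of $\bxi$.
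On the unit sphere of $\bxi^\perp$, the form $\mathcal{Q}_1$ is thus positive on a neighborhood of the zeros of $\mathcal{Q}_0$.
Outside that neighborhood, $\mathcal{Q}_0$ is bounded away from zero.
Hence~\eqref{eq:form} is positive on the sphere for small $\mu$.
\end{proof}

From now on, $\mu$ is as in Lemma~\ref{lem:hess}.
All estimates are uniform in $\mu$ and in $\theta\in\Theta$.

\subsection{Step-Sizes on the Arc}
In Setting II, we define $\nu_1$ by
\begin{align}
\frac{\kappa(0)}{\kappa(\nu_1(\Z))}=\min\Big\{\frac{L_1(\Z)}{n},\,1+\frac{5}{N}\Big\},\label{eq:nu}
\end{align}
using the smooth local inverse of $\kappa$ at $0$.
Since $\kappa'(0)<0$ and $L_1\geq n$, we have $0\leq\nu_1=O(1/N)$.

\begin{lemma}\label{lem:steps}
For large $N$, the curve $\Z(\theta)$ is a regular arc.
On it, $L_2=n<L_1<(1+4/N)n$, and
\begin{align}
\chi(\theta)=\chi_0\Big(1+\frac{u}{N}+O(\eps)\Big),\qquad M(\theta)=\frac{N^{30}}{\chi_0}v_*'(u)\big(1+O(1/N)\big).\label{eq:chiM}
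\end{align}
\end{lemma}
\begin{proof}
On the curve, $Z_eT_e=Z_e(S_e+\mu Z_e)$ for every $e$.
Let $e_0$ be the first entry of the row of type 1 in $\W$.
In the first two columns, $S_e=O(N^{24})$, and all entries other than $e_0$ are $O(N^5)$.
In the last two columns, $S_e=O(N^{29})$, and all entries are at most $1/N$.
Hence $Z_eT_e=O(N^{29})$ for $e\neq e_0$, which is less than $n$.
On the other hand,
\begin{align*}
Z_{e_0}T_{e_0}&=\sigma^2N^{10}\cos(\eps-\theta)\big(\cos(\eps-\theta)+\gamma\sin(\eps+\theta)+O(N^{-10})\big)\\
&=n\,\frac{N+1}{N-1}\Big(1+\frac{u}{N}+O(\eps)\Big),
\end{align*}
which lies strictly between $n$ and $(1+4/N)n$.
Since $m<n$, we have $L_1=Z_{e_0}T_{e_0}$ and $L_2=n$ near the curve.
The drivers have positive multipliers, so Definition~\ref{def:arc}(ii) holds.
In both settings $\chi=\chi_*L_1/n$, which proves the first formula in~\eqref{eq:chiM}.

Next, we show that $\hat\bB\preceq O(1/N)\bG$.
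The diagonal entries of $\bG$ are at least a constant times $N^{30}(1+y_e^{-2})$, whereas
\begin{align*}
T_e/y_e+\mu=S_e/y_e+2\mu=O(N^{29})(1+y_e^{-2}).
\end{align*}
The term containing $\nu_e$ is at most $O(1/N)\bG$.
The matrix $(\partial_{e'}S_e)$ has entries $0$ and $1$, and it is block diagonal with one block for each column of $\Z$.
The operator norm of a block is at most its size.
This size is $O(N^{20})$ for the first two columns, and at most $2n\leq2nN^{-2}y_e^{-2}$ for the last two.
Thus $\zero\preceq\bB\preceq\hat\bB\preceq O(1/N)\bG$.

Since $J$ is fixed, induction in~\eqref{eq:R} gives $\bG^{1/2}\bR_j\bG^{1/2}=\kappa_j(0)\bI+O(1/N)$ in the operator norm.
Therefore
\begin{align*}
\bG^{1/2}(\bR+\bR^\T-\bR^\T\bB\bR)\bG^{1/2}=2\kappa(0)\bI+O(1/N),
\end{align*}
which proves Definition~\ref{def:arc}(iii).
It also follows that
\begin{align*}
M=(1+O(1/N))\,\lambda_1\bxi^\T\bG\bxi=(1+O(1/N))\sum_{e\in\cF}\Big(\frac{\lambda_1}{\lambda_e}(1+y_e^{-2})+\mu\lambda_1\Big)\xi_e^2.
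\end{align*}
The rows of types 1 and 2 in $\V$ contribute
\begin{align*}
N^{20}\big(\cot^2(\eps-\theta)+\cot^2(\eps+\theta)+O(\eps^2)\big)=N^{30}v_*'(u)(1+O(\eps^2))
\end{align*}
to $\sum_e\xi_e^2/y_e^2$, and all other rows contribute $O(N^{28})v_*'(u)$.
Finally, $\|\bxi\|^2=O(\sigma^2\gamma^2)=O(N^{28})$ and $\lambda_1/\lambda_2=\chi_0^{-1}(1+O(1/N))$.
This proves the second formula.
\end{proof}

\subsection{Construction of a Trap}
\begin{proposition}\label{prop:exists}
For large $N$, the reduced equation of this arc has a trap.
\end{proposition}
\begin{proof}
We first introduce normalized variables.
Put $\chi_e^0:=1$ in $\W$ and $\chi_e^0:=\chi_0$ in $\V$.
For every $e\in\cI$ other than the probes, we have $a_e(0)>0$ and $a_e'=O(a_e(0))$ on $\Theta$.
For these entries, write $p_e=\chi_e^0a_e(0)(1+\pi_e)$.
By~\eqref{eq:ode} and~\eqref{eq:chiM},
\begin{align}
\dot\pi_e=-\pi_e+O(\eps)\quad\text{in }\W,\qquad\dot\pi_e=-\pi_e+\frac{u}{N}+O(\eps)\quad\text{in }\V.\label{eq:pi}
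\end{align}
For a driver, put $w_e:=a_e'(0)/(\chi_e^0a_e(0))=O(1)$.
By~\eqref{eq:psi}, these numbers sum to $z$ over the $2z$ drivers in $\W$, and to $-z$ over the $2z$ drivers in $\V$.
Hence $\Pi:=z^{-1}\sum_{\text{drivers}}w_e\pi_e$ satisfies
\begin{align}
\dot\Pi=-\Pi-\frac{u}{N}+O(\eps).\label{eq:Pi}
\end{align}
Define
\begin{gather*}
\omega:=2\sqrt{\chi_0}\,N^2,\qquad s:=\omega N\Pi,\qquad v(u):=\frac{\chi_0}{N^{30}}\int_0^uM(\eps t)\,dt,\\
\cE:=\int_0^utv'(t)\,dt+\frac{s^2}{2},\qquad\Omega:=\frac{vs}{\omega},\\
q_1:=\frac{Np_{e_1}}{\mu\eps}-\frac{Ns}{\omega},\qquad q_2:=\frac{Np_{e_2}}{\mu\eps\chi_0}+\frac{Ns}{\omega}+c_0\Omega.
\end{gather*}
Let $\cU$ be the open set of states with $\cE_0/2<\cE_*(u,s)<2\cE_1$.
On $\cU$, we have $(u,s)\in\cA$.
Together with~\eqref{eq:chiM}, this gives
\begin{align}
v=v_*+O(1/N),\qquad\cE=\cE_*+O(1/N),\qquad\Omega=O(N^{-2}),\qquad\Pi=O(N^{-3}).\label{eq:sizes}
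\end{align}

Let $\cK\subset\cU$ be defined by the following inequalities.
\begin{itemize}
\item[(a)] $|\pi_e|\leq N^{-4}$ for the drivers in $\W$, $|\pi_e+\Pi|\leq N^{-4}$ for the drivers in $\V$, and $|\pi_e|\leq1/2$ for the 18 entries of $\cI$ that are neither drivers nor probes.
\item[(b)] $\cE+2\Omega\geq\cE_0$ and $\cE+\Omega/2\leq\cE_1$.
\item[(c)] $\tau/2\leq q_1\leq2\tau$ and $\tau\leq q_2\leq\bar q$.
\end{itemize}
Each two-sided bound counts as two smooth inequalities.
By~\eqref{eq:sizes}, they keep $\cE_*$ within $O(1/N)$ of $[\cE_0,\cE_1]$ and keep each $p_e$ in a compact subinterval of $(0,\infty)$.
So $\cK$ is compact.
To find an interior point, take $u=0$, $\pi_e=-1/(\omega N)$ for the drivers in $\V$, and all other $\pi_e=0$.
Then $s=1$, so (a) and (b) hold strictly, and $p_{e_1}$ and $p_{e_2}$ can be chosen to satisfy (c) strictly.

We now compute the vector field on $\cK$.
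A driver has $\pi_e=O(N^{-3})$ and $a_e'(\theta)=a_e'(0)\cos\theta-a_e(0)\sin\theta$.
Therefore
\begin{align*}
-\frac{a_e'(\theta)}{p_e}=-w_e+w_e\pi_e+\frac{\eps u}{\chi_e^0}+O(N^{-6}).
\end{align*}
By (c), each probe has $|a_e'|/p_e=O(N/\eps)=O(N^6)$.
The remaining 18 entries contribute $O(1)$.
Since the $w_e$ sum to zero, we obtain
\begin{align*}
M\dot\theta=z\Pi+2z(1+1/\chi_0)\eps u+O(N^{24}).
\end{align*}
Using $\dot v=\chi_0N^{-25}M\dot\theta$ and~\eqref{eq:Pi}, we arrive at the perturbed Li\'enard system
\begin{align}
\dot v=Au+\omega s+O(1/N),\qquad\dot s=-s-\omega u+O(N^{-2}).\label{eq:lienard}
\end{align}
The terms containing $\omega$ cancel exactly in $\dot\cE=u\dot v+s\dot s$.
Hence
\begin{align}
\dot\cE=Au^2-s^2+O(1/N),\qquad\dot\Omega=s^2-uv_*+O(1/N).\label{eq:energy}
\end{align}

It remains to check that the field points strictly inward on each face.

(a) By~\eqref{eq:pi} and~\eqref{eq:Pi}, the derivative of each quantity bounded in (a) is minus that quantity plus an error.
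The error is $O(N^{-5})$ for the drivers and $O(1/N)$ for the other entries.
It is smaller than the corresponding bound when $N$ is large.

(b) If $\cE+2\Omega=\cE_0$, then $\cE_*=U_*(1/3)+O(1/N)$.
Thus $|u|\leq1/2$, and $u^2+s^2$ is bounded below by a positive constant.
In this range $2uv_*\leq16u^2/3$, while $A>8$.
By~\eqref{eq:energy},
\begin{align*}
\dot\cE+2\dot\Omega=Au^2-2uv_*+s^2+O(1/N)\geq u^2+s^2+O(1/N)>0.
\end{align*}
If $\cE+\Omega/2=\cE_1$, we use $uv_*+s^2\geq\cE_*=2A+2+O(1/N)$ to obtain
\begin{align*}
\dot\cE+\frac{\dot\Omega}{2}=Au^2-\frac{uv_*+s^2}{2}+O(1/N)\leq-1+O(1/N)<0.
\end{align*}

(c) By~\eqref{eq:probes} and~\eqref{eq:chiM},
\begin{align*}
\frac{Na_{e_1}}{\mu\eps}=\tau-Nu+O(1/N),\qquad\frac{N\chi a_{e_2}}{\mu\eps\chi_0}=Nu+u^2-2\tau+O(1/N).
\end{align*}
In $\dot q_1$ and $\dot q_2$, the terms $\mp Nu$ cancel against $\mp N\dot s/\omega$ by~\eqref{eq:lienard}.
With~\eqref{eq:sizes} and~\eqref{eq:energy}, we get
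\begin{align*}
\dot q_1&=-q_1+\tau+O(1/N),\\
\dot q_2&=-q_2+u^2+c_0(s^2-uv_*)-2\tau+O(1/N).
\end{align*}
So $\dot q_1>0$ at $q_1=\tau/2$, and $\dot q_1<0$ at $q_1=2\tau$.
By~\eqref{eq:tau}, we have $\dot q_2\geq\tau+O(1/N)>0$ at $q_2=\tau$, and $\dot q_2\leq-2\tau+O(1/N)<0$ at $q_2=\bar q$.
\end{proof}

\subsection{Proof of the Theorem and Consequences}\label{subsec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $N$ so large that Lemmas~\ref{lem:hess} and~\ref{lem:steps} and Proposition~\ref{prop:exists} apply, $4/N\leq\eta_0$, and $\nu_1\leq\eta_0$.
Then fix $\mu$ as in Lemma~\ref{lem:hess}.
Constants may now depend on the instance.
Shrink $\Theta$ to a relatively compact subinterval that still contains the projection of $\cK$.

We first show that the arc persists when $\X$ is perturbed.
The point $\y(0)$ is a nondegenerate critical point of $\Psi(\cdot,\zero)$ restricted to the hyperplane $\y(0)+\bxi(0)^\perp$.
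By the implicit function theorem, it continues smoothly to nearby data.
At the continued point, $\nabla_{\y}\Psi$ is parallel to $\bxi(0)$.
By~\eqref{eq:inv}, it is also orthogonal to the tangent of the rotation orbit, which is close to $\bxi(0)$.
So it vanishes.
Rotating this point gives a curve on which $\nabla_{\y}\Psi=\zero$, and hence $\bB\bxi=\zero$.
The remaining conditions of Definition~\ref{def:arc} follow by continuity, because the maxima defining $L_1$ and $L_2$ and the minimum in~\eqref{eq:nu} are attained strictly.

Fix $\theta_1<\theta'<\theta''<\theta_2$.
By~\eqref{eq:probes}, there is $\bar a>0$ such that, for all data close enough to $\X$ and all $\theta\in\Theta$,
\begin{align}
a_{e_1}(\theta)\leq-\bar a\quad\text{if }\theta\geq\theta',\qquad a_{e_2}(\theta)\leq-\bar a\quad\text{if }\theta\leq\theta''.\label{eq:neg}
\end{align}
We take the open set of pairs given by Proposition~\ref{prop:trap} for such data and a large $t_0$.

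At iteration $k$, we have $t\asymp t_0+k$.
By~\eqref{eq:near} and Lemma~\ref{lem:cycle}, the distance from $\Z^k$ to the arc and the length of the $k$th step are $O(1/(t_0+k))$.
On the arc, $\Psi$ is constant and $\Z\odot\nabla\Psi=\zero$.
This proves (i).
Every $\theta$ satisfies at least one case of~\eqref{eq:neg}, so (ii) holds for large $t_0$.
Statement (iv) follows in the same way from Lemma~\ref{lem:steps}.

For (iii), consider a cycle that starts with $\theta\geq\theta'$.
By~\eqref{eq:euler} and~\eqref{eq:neg}, $p_{e_1}$ decreases by at least $\bar ah/2$ when $t_0$ is large.
Since $p_{e_1}$ is bounded on $\cK$, the sum of $h$ over any run of consecutive such cycles is bounded by a constant.
The same argument with $p_{e_2}$ applies to runs with $\theta\leq\theta''$.
Thus $\theta$ crosses $[\theta',\theta'']$ in every stretch of cycles over which $h$ sums to a sufficiently large constant.
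The sum of $h$ over the first $k$ iterations is $\asymp\log k$, and $|\theta^+-\theta|=O(\|\y^+-\y\|)$.
This gives the lower bound on the length, and (i) gives the upper bound.
Since $\theta^+-\theta\to0$, the accumulation values of $\theta$ form an interval, which contains $[\theta',\theta'']$.
\end{proof}

Theorem 3.7 of~\cite{TTI} concerns MMBPGe with arbitrary auxiliary functions.
Under Assumptions 3.1--3.6 there, with $0<\lambda_kL_k<1$ and $\rho(1+\lambda_kL_k)<\lambda_kM_0<1$ for a constant $M_0$, it asserts that every accumulation point is a KKT point.
It also asserts finite length when the potential function has the Kurdyka--\L{}ojasiewicz property.

\begin{corollary}\label{cor:false}
For every rational $\rho\in[1/10,1)$, both assertions fail on an instance of~\eqref{prob} with positive data, the kernel $\phi$, a constant step-size, and the auxiliary functions~\eqref{eq:aux}.
\end{corollary}
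\begin{proof}
Choose $c,\eta_0>0$ with $c+\eta_0<1$ and $\rho(1+c+\eta_0)<1$, and apply Theorem~\ref{thm:main} in Setting II.
The function $\tilde f_k$ majorizes $f$ and agrees with it to first order at $\Z^k$.
For $L:=\bar L+\eta_0/\lambda$, the functions $L\phi\pm\tilde f_k$ are convex, which is the required smooth adaptable property.
Since $\lambda L=c+\eta_0$, a suitable $M_0$ exists.
The gradients of $\tilde f_k$ are Lipschitz continuous on compact subsets of $C$, uniformly in $k$.
The other hypotheses, including the Kurdyka--\L{}ojasiewicz property, involve only $f$, $\phi$, and the regularizer.
They are verified for~\eqref{prob} in the proof of~\cite[Corollary 4.4]{TTI}.
The assertions now contradict Theorem~\ref{thm:main}(ii) and (iii).
\end{proof}

\begin{remark}
The argument in~\cite{TTI} applies the Lipschitz continuity of $\nabla\phi$ on compact subsets of $C$ near an accumulation point.
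That step requires the point to lie in $C$.
Mukkamala and Ochs~\cite[Corollary 3.10]{MO} make this assumption explicitly.
MMBPG in Setting I with $c_1=c_2<1$ is their fixed-step algorithm for the kernels $L_1(\Z^k)\phi(\W)+L_2(\Z^k)\phi(\V)$.
Theorem~\ref{thm:main} therefore shows that their assumption cannot be removed, even for analytic objectives.
\end{remark}

\section{A Matching Upper Bound on the Length}\label{sec:upper}
We now show that MMBPG cannot travel farther than in Theorem~\ref{thm:main}, up to a constant factor.
The proof adapts the curve selection argument for the Bochnak--\L{}ojasiewicz inequality~\cite{BL}.
We use the curve selection lemma~\cite{Loj}: if a point lies in the closure of a semianalytic set, then some analytic curve on $[0,1)$ starts at that point and lies in the set for all positive parameters.

\begin{theorem}\label{thm:upper}
Let $\X\geq0$, $r\geq1$, $\mu>0$, and $\Z^0\in C$ be arbitrary.
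Apply MMBPG to~\eqref{prob} with step-sizes $\underline{\lambda}\leq\lambda_{k,i}\leq c/L_i(\Z^k)$, $i=1,2$, where $\underline{\lambda}>0$ and $c<1$.
Then $\Psi(\Z^k)$ decreases to a limit $\Psi_\infty$, and
\begin{align*}
\Psi(\Z^k)-\Psi_\infty=O(1/k),\qquad\sum_{j<k}\|\Z^{j+1}-\Z^j\|=O(\log k).
\end{align*}
The constants may depend on the sequence.
\end{theorem}
\begin{proof}
The convexity of $L_{k,1}\phi(\W)+L_{k,2}\phi(\V)-\hat f_k$ and the optimality of $\Z^{k+1}$ give, as in~\cite[Lemma 3.2]{TTI},
\begin{align}
\Psi(\Z^k)-\Psi(\Z^{k+1})\geq(1/c-1)D_\phi(\Z^{k+1},\Z^k).\label{eq:descent}
\end{align}
The iterates thus stay in a compact level set.
On this set, $(\W\V^\T)_{ij}$ is bounded away from zero whenever $X_{ij}>0$, so $\Psi$ is analytic near it.
The update~\eqref{eq:update} reads
\begin{align*}
\lambda_e\partial_e\Psi(\Z^k)=-\Big(1+\mu\lambda_e+\frac{1}{Z_e^kZ_e^{k+1}}\Big)(Z_e^{k+1}-Z_e^k).
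\end{align*}
It follows that $|1/Z_e^{k+1}-1/Z_e^k|$ is bounded, and hence $Z_e^{k+1}\asymp Z_e^k$.
Since $\varphi''(x)=1+x^{-2}$, we obtain
\begin{align}
\|\Z^k\odot\nabla\Psi(\Z^k)\|^2+\|\Z^{k+1}-\Z^k\|^2=O\big(D_\phi(\Z^{k+1},\Z^k)\big).\label{eq:error}
\end{align}

Let $\bar\Z$ be an accumulation point, so that $\Psi(\bar\Z)=\Psi_\infty$.
We claim that
\begin{align}
|\Psi(\Z)-\Psi_\infty|=O(\|\Z\odot\nabla\Psi(\Z)\|)\qquad\text{for }\Z\in C\text{ near }\bar\Z.\label{eq:BL}
\end{align}
Otherwise, $(\bar\Z,0)$ lies in the closure of the semianalytic set
\begin{align*}
\{(\Z,t):\Z>0,\ t>0,\ \|\Z\odot\nabla\Psi(\Z)\|^2<t^2(\Psi(\Z)-\Psi_\infty)^2\}.
\end{align*}
Take an analytic curve $(\Z(s),t(s))$ from the curve selection lemma, and put $\psi(s):=\Psi(\Z(s))-\Psi_\infty$.
Each $Z_e(s)$ is analytic and not identically zero, so $Z_e'/Z_e=O(1/s)$.
The chain rule gives $s\psi'/\psi=O(t(s))\to0$ as $s\to0$.
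But $\psi$ is a nonzero analytic function with $\psi(0)=0$, so $s\psi'/\psi$ tends to a positive integer.
This contradiction proves~\eqref{eq:BL}.

By compactness of the set of accumulation points, \eqref{eq:BL} holds at $\Z^k$ with one constant for all large $k$.
Put $\Delta_k:=\Psi(\Z^k)-\Psi_\infty$.
Combining~\eqref{eq:descent}--\eqref{eq:BL} gives $\Delta_k^2=O(\Delta_k-\Delta_{k+1})$, and hence $\Delta_k=O(1/k)$.
By the Cauchy--Schwarz inequality, \eqref{eq:descent}, and~\eqref{eq:error},
\begin{align*}
\sum_{j=k}^{2k-1}\|\Z^{j+1}-\Z^j\|=O\big(\sqrt{k\Delta_k}\big)=O(1).
\end{align*}
Summing over dyadic blocks completes the proof.
\end{proof}

Since $L_i\leq\bar L$, Theorem~\ref{thm:upper} applies to MMBPG in Setting I with $c_1,c_2<1$.
In that case, the sequence of Theorem~\ref{thm:main} decreases the objective monotonically and attains the order $\log k$.

\section{Conclusions}\label{sec:concl}
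We have shown that MMBPG and MMBPGe with blockwise adaptive step-sizes can stay away from all KKT points of Frobenius-regularized KL-NMF, on an open set of positive data and initial points.
The step lengths and the complementarity residual tend to zero in this example, so a stopping test must also examine the sign of the gradient to detect the failure.
For MMBPG with $c_1,c_2<1$, finite length has to be replaced by a bound of order $\log k$, and this order is sharp.
With extrapolation, an enlarged auxiliary function produces the same failure under a single constant step-size.
We have not determined whether it also occurs for small matrices or with $\ell_1$ regularization.

\end{document}
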